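\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\diag}{\mathbf{diag}}
\newcommand{\cI}{\mathcal{I}}

\title{A Short Proof of the Global Optimality Certificate\\
for State Aggregation of Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the optimality theorems of Duan, Wang,
Wen and Yuan for low-nonnegative-rank approximation of a transition matrix. We
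define the multiplier in advance, as the derivative of the objective under row
scaling, and differentiate along one family of curves. This yields the global
optimality certificate, the KKT equations and a descent step, without
subdifferentials, separation or a Lagrange multiplier theorem. The certificate
holds at every feasible pair of factors, whether or not it is a local solution.
It characterizes optimality of the product together with its factorization. A
seven-state example shows that the reference to the factorization, omitted in
one of the original statements, is necessary.
\end{abstract}

\noindent\textbf{AMS subject classifications.} 90C46, 90C26, 15A23

\section{Introduction}

State aggregation describes a Markov chain on $d$ states through a small number
of meta-states. In matrix terms, one approximates the transition matrix by a
product $X=UV^T$ in which the rows of $U$ and the columns of $V$ are probability
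vectors. Duan, Wang, Wen and Yuan \cite{DWWY} estimate $X$ by a convex program
with an atomic regularizer, but compute with a nonconvex model in $(U,V)$. Their
main result connects the two problems: global optimality is decided by one
inequality over nonnegative rank-one matrices. The result consists of conditions
for the convex program \cite[Theorem 4]{DWWY}, conditions for the factorized
model \cite[Theorem 6]{DWWY}, and the certificate obtained by comparing them
\cite[Theorem 7]{DWWY}. All references to \cite{DWWY} concern the arXiv version.

In this paper, we derive the two sets of conditions and the certificate from one
application of the chain rule.

\subsection{Literature Review}

The regularizer of \cite{DWWY} is a gauge of the kind studied in
\cite{BMP,CRPW}, and it coincides with the nonnegative nuclear norm of Fawzi and
Parrilo \cite{FP}. For problems without stochasticity constraints, Haeffele and
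Vidal \cite{HV} relate global optimality to a rank-one inequality of the same
type. In semidefinite programming, Journ\'ee, Bach, Absil and Sepulchre
\cite{JBAS} obtain a certificate by comparing the KKT systems of a convex and a
factorized problem. A related certificate for low-rank optimal transport appears
in \cite{JM}.

The only proof we know for the present problem is the original one, which
follows the pattern of \cite{JBAS}. It computes the subdifferentials of the
regularizer and of the constraint, applies the sum rule, and translates the
result into conditions on the factors. It then applies a nonsmooth KKT theorem
to the factorized model, with four families of multipliers, and eliminates three
of them \cite[Appendices A.1--A.3, A.5]{DWWY}.

Several of our ingredients come from these works. The lower bound in
Lemma~\ref{lem}(i) is the usual weak duality estimate; compare
\cite[Proposition 2]{HV}. Closed-form multipliers and row normalization are used
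in \cite{JBAS}, and certificates at non-stationary points in \cite{BVB}. The
Cauchy--Schwarz step in Appendix~\ref{app:kkt} is that of
\cite[Proposition 2]{FP}. Closest to our argument is
\cite[Appendix A.7]{DWWY}, where a column is appended and the rows are rescaled
in order to escape a local minimum. That calculation comes after the optimality
theorems and uses the KKT equations.

\subsection{Scope of This Paper}

Our contribution is to reverse this order. With a suitable definition of the
multiplier, the effect of appending a column can be computed with no optimality
assumption, and the certificate follows at once. The KKT equations come from the
same computation, applied to a new column that can be merged with an old one.
Thus neither the subdifferential calculus nor the KKT theorem is needed. The
whole proof is contained in Appendices~\ref{app:lem}--\ref{app:kkt}. It covers
every differentiable convex loss and allows zero columns.

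One point in the original statement needs correction. Theorem 4 of \cite{DWWY}
characterizes global optimality of $X$ \emph{with an optimal factorization}
$X=UV^T$. Theorem 7, which is deduced from it, omits these words. We prove
Theorems 4 and 6 and the ``if'' part of Theorem 7 as printed. We prove the
``only if'' part of Theorem 7 with the omitted words restored, and show that it
is false without them. The counterexample plays no role in the proof of the
theorems.

\subsection{Outline}

Section~\ref{sec:setup} recalls the two models. Section~\ref{sec:global} states
the certificate, and Section~\ref{sec:kkt} the KKT conditions.
Section~\ref{sec:example} presents the counterexample. The proofs are collected
in Appendix~\ref{app}.

\subsection{Notation}

A matrix $A$ has entries $a_{ij}$, columns $A_j$, Frobenius norm $\|A\|_F$ and
nuclear norm $\|A\|_*$. We put $\langle A,B\rangle=\sum_{i,j}a_{ij}b_{ij}$.
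Inequalities and the positive part $[\,\cdot\,]_+$ are entrywise. For vectors,
$\|\cdot\|$ is the Euclidean norm, $\one$ is the all-one vector, and $\be_j$ is
the $j$-th coordinate vector. The diagonal matrix with diagonal $\mathbf{y}$ is
$\diag\{\mathbf{y}\}$.

\section{Problem Setup}\label{sec:setup}

Let $\lambda>0$, and let $g:\R^{d\times d}\to\R$ be convex and differentiable.
The loss used in \cite{DWWY} is
\begin{equation}\label{loss}
 g(X)=\tfrac12\|\hat\Xi(\hat P-X)\|_F^2,
\end{equation}
where $\hat P$ is the empirical transition matrix of a trajectory and the
diagonal matrix $\hat\Xi$ holds the empirical state frequencies.

\subsection{Convexified Formulation}

For matrices $A,B$ with $d$ rows and the same, arbitrary, number of columns,
write $R(A,B)=\sum_j\|A_j\|\|B_j\|$. The \emph{atomic regularizer} is
\[
 \Omega(X)=\inf\{R(A,B)\mid X=AB^T,\ A,B\ge0\},
\]
and a factorization that attains the infimum is called \emph{optimal}. The
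convex problem is
\begin{equation}\label{convex}
 \operatorname{minimize}_{X\ge0,\ X\one=\one}\quad
 f_\lambda(X):=g(X)+\lambda\Omega(X).
\end{equation}

\subsection{Factorized Optimization Model}

For a fixed $s$, the factorized model is
\begin{equation}\label{factor}
 \begin{aligned}
 &\operatorname{minimize}_{U,V\in\R_+^{d\times s}}
 &&F_\lambda(U,V):=g(UV^T)+\lambda R(U,V)\\
 &\text{subject to}&&U\one=\one,\quad V^T\one=\one.
 \end{aligned}
\end{equation}
From now on, $(U,V)$ is feasible for \eqref{factor}, and
\[
 X=UV^T,\qquad G=\nabla g(X),\qquad \cI=\{j\mid U_j\ne0\}.
\]

Call a pair $A,B\ge0$ with any number of columns \emph{admissible} if
$AB^T\one=\one$. Call $(U,V)$ a \emph{global solution} if it minimizes
$F_\lambda$ over all admissible pairs. By the definition of $\Omega$, the
infimum over these pairs is the optimal value of \eqref{convex}, and
$f_\lambda(X)\le F_\lambda(U,V)$. Hence $(U,V)$ is a global solution exactly
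when \emph{$X$ is globally optimal for \eqref{convex} and $X=UV^T$ is an optimal
factorization}.

Similarly, a local solution $(U,V)$ of \eqref{factor} minimizes $F_\lambda$ over
all nearby admissible pairs with $s$ columns. Indeed, the rescaling
$(A_j,B_j)\mapsto(c_jA_j,B_j/c_j)$ with $c_j=\one^TB_j$ makes such a pair
feasible and preserves $F_\lambda$. It also fixes $(U,V)$ and is continuous
there.

\section{Global Optimality Conditions}\label{sec:global}

\subsection{An Explicit Multiplier}

Let $\hat\mu$ be the gradient of
$\mathbf{y}\mapsto F_\lambda(\diag\{\mathbf{y}\}U,V)$ at $\mathbf{y}=\one$,
that is,
\begin{equation}\label{mu}
 \hat\mu_i=(GX^T)_{ii}+\lambda\sum_{j\in\cI}\frac{\|V_j\|}{\|U_j\|}\,u_{ij}^2 .
\end{equation}
Define
\[
 W=\hat\mu\one^T-G,\qquad h(\bu,\bv)=\lambda\|\bu\|\|\bv\|-\bu^TW\bv .
\]
The next lemma says that $h$ bounds the change in $F_\lambda$ from below, and
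gives this change to first order when one column is appended. See
Appendix~\ref{app:lem} for the proof.

\begin{lemma}\label{lem}
Let $(U,V)$ be feasible for \eqref{factor}.
\begin{enumerate}
\item[(i)] We have $\sum_jh(U_j,V_j)=0$, and every admissible pair $(A,B)$
satisfies
\[
 F_\lambda(A,B)\ge F_\lambda(U,V)+\sum_jh(A_j,B_j).
\]
\item[(ii)] For $\bu,\bv\in\R_+^d$ and $t\ge0$, let
$D_t=\diag\{\one+t(\bv^T\one)\bu\}^{-1}$. The pair
\begin{equation}\label{append}
 \bigl(D_t[\,U,\ t\bu\,],\ [\,V,\ \bv\,]\bigr)
\end{equation}
is admissible, and its objective value is
$F_\lambda(U,V)+t\,h(\bu,\bv)+o(t)$ as $t\downarrow0$.
\end{enumerate}
\end{lemma}

\subsection{The Certificate}

The two parts of Lemma~\ref{lem} give the two directions of the main theorem;
see Appendix~\ref{app:cert}.

\begin{theorem}[Global optimality certificate]\label{thm:cert}
A feasible pair $(U,V)$ is a global solution if and only if $\mu=\hat\mu$
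satisfies
\begin{equation}\label{cert}
 \bu^T(\mu\one^T-G)\bv\le\lambda
 \qquad\text{for all }\bu,\bv\ge0\text{ with }\|\bu\|=\|\bv\|=1 .
\end{equation}
If $\bu,\bv$ violate this inequality, then \eqref{append} has a smaller
objective value than $(U,V)$ for all small $t>0$.
\end{theorem}

\section{The KKT Conditions}\label{sec:kkt}

When $\bv=V_j$ or $\bu=U_j$, the last column in \eqref{append} can be merged
with the $j$-th one. These directions are therefore available without increasing
$s$. This observation gives \cite[Theorem 6]{DWWY} and identifies its Lagrange
multiplier with $\hat\mu$. The proof is in Appendix~\ref{app:kkt}.

\begin{theorem}[KKT conditions of \eqref{factor}]\label{thm:kkt}
If $(U,V)$ is a local solution of \eqref{factor}, then $\mu=\hat\mu$ satisfies
\begin{equation}\label{kkt}
 [\mu-GV_j]_+=\lambda\frac{\|V_j\|}{\|U_j\|}U_j,\qquad
 [\one\mu^TU_j-G^TU_j]_+=\lambda\frac{\|U_j\|}{\|V_j\|}V_j,\qquad j\in\cI .
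\end{equation}
At any feasible pair, no vector other than $\hat\mu$ can satisfy \eqref{kkt}.
\end{theorem}

A global solution is also a local one. Theorems~\ref{thm:cert} and~\ref{thm:kkt}
thus combine into the following statements.

\begin{corollary}[Sufficient and necessary conditions]\label{cor}
Let $(U,V)$ be feasible for \eqref{factor}.
\begin{enumerate}
\item[(i)] The matrix $X$ is globally optimal for \eqref{convex}, with optimal
factorization $X=UV^T$, if and only if some $\mu\in\R^d$ satisfies \eqref{cert}
and \eqref{kkt}. Such a $\mu$ is unique.
\item[(ii)] If $(U,V)$ is a local solution, then $X$ is globally optimal for
\eqref{convex}, with optimal factorization $X=UV^T$, if and only if the
multiplier determined by \eqref{kkt} satisfies \eqref{cert}.
\end{enumerate}
\end{corollary}

Part (i) is \cite[Theorem 4]{DWWY}, without its assumption that $U$ has no zero
column. Part (ii) is \cite[Theorem 7]{DWWY}, with the clause on the
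factorization restored.

\section{The Role of the Optimal Factorization}\label{sec:example}

One might hope that a local solution with a globally optimal product is
automatically an optimal factorization. The ``only if'' part of
\cite[Theorem 7]{DWWY}, read literally, amounts to this claim. It fails even for
the loss \eqref{loss} built from an actual trajectory.

\begin{proposition}\label{prop}
Let $d=s=7$, and let $g$ be the loss \eqref{loss} of the trajectory on
$\mathbb{Z}_7$ that makes seven steps $+1$, then seven steps $+2$, then seven
steps $+4$. For some $\lambda>0$, there is a local solution $(U,V)$ of
\eqref{factor} such that $UV^T$ is globally optimal for \eqref{convex}, but its
multiplier violates \eqref{cert}.
\end{proposition}

The proof, in Appendix~\ref{app:example}, uses the symmetry of the Fano plane.
The example does not invalidate the use of \eqref{cert} as a stopping test in
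\cite{DWWY}. By Theorem~\ref{thm:cert}, a pair that passes is optimal, and a
pair that fails can be improved.

\section{Conclusion}

The multiplier of the state aggregation problem is the derivative of the
objective under row scaling. With this definition, appending a column and
normalizing the rows proves both the global and the local optimality conditions.
The resulting certificate applies to every feasible pair, and it tests the
factors as well as their product.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem}}\label{app:lem}

\begin{proof}
(i) Summing \eqref{mu} over $i$ gives
$\hat\mu^T\one=\langle G,X\rangle+\lambda R(U,V)$. If $(A,B)$ is admissible,
then $\langle\hat\mu\one^T,AB^T\rangle=\hat\mu^T\one$, and so
\begin{equation}\label{identity}
 \sum_jh(A_j,B_j)=\lambda R(A,B)-\lambda R(U,V)+\langle G,AB^T-X\rangle .
\end{equation}
The right side vanishes at $(U,V)$. By convexity of $g$, it is at most
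$F_\lambda(A,B)-F_\lambda(U,V)$.

(ii) The product of the pair is $D_t(X+t\bu\bv^T)$, whose rows sum to one. Its
objective value is
\[
 g(D_tX+tD_t\bu\bv^T)+\lambda R(D_tU,V)+\lambda t\|D_t\bu\|\|\bv\| .
\]
Differentiate at $t=0$, where $D_0=I$ and $D_0'=-(\bv^T\one)\diag\{\bu\}$. By
the definition of $\hat\mu$, the variation of $D_t$ contributes
$-(\bv^T\one)\hat\mu^T\bu$. The explicit factors $t$ contribute
$\bu^TG\bv+\lambda\|\bu\|\|\bv\|$. The sum is $h(\bu,\bv)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cert}}\label{app:cert}

\begin{proof}
By homogeneity, \eqref{cert} with $\mu=\hat\mu$ says that $h(\bu,\bv)\ge0$ for
all $\bu,\bv\ge0$. If this holds, $(U,V)$ is a global solution by
Lemma~\ref{lem}(i). If instead $h(\bu,\bv)<0$ for some $\bu,\bv\ge0$, then
\eqref{append} is a better admissible pair for small $t>0$ by
Lemma~\ref{lem}(ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kkt}}\label{app:kkt}

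\begin{proof}
Fix $j\in\cI$. When $\bv=V_j$ or $\bu=U_j$, replace \eqref{append} by
\[
 \bigl(D_t(U+t\bu\be_j^T),\ V\bigr)\qquad\text{or}\qquad
 \bigl(D_tU,\ V+t\bv\be_j^T\bigr),
\]
respectively. The product is unchanged, and $R$ does not increase, by the
triangle inequality. The new pair has $s$ columns and tends to $(U,V)$ as
$t\downarrow0$. Local optimality and Lemma~\ref{lem}(ii) therefore give
\[
 h(\bu,V_j)\ge0,\qquad h(U_j,\bv)\ge0\qquad\text{for all }\bu,\bv\ge0 .
\]
In particular, the numbers $h(U_j,V_j)$, $j\in\cI$, are nonnegative. They sum to
zero by Lemma~\ref{lem}(i), so they all vanish.

Put $\bw=WV_j=\hat\mu-GV_j$. The inequality $h([\bw]_+,V_j)\ge0$ gives
$\|[\bw]_+\|\le\lambda\|V_j\|$. Hence
\[
 \lambda\|U_j\|\|V_j\|=U_j^T\bw\le U_j^T[\bw]_+
 \le\|U_j\|\,\|[\bw]_+\|\le\lambda\|U_j\|\|V_j\| .
\]
Equality holds throughout, so $[\bw]_+$ is the positive multiple of $U_j$ with
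norm $\lambda\|V_j\|$. This is the first equation of \eqref{kkt}. The second
follows in the same way with $\bw=W^TU_j$.

For uniqueness, let $\mu$ satisfy \eqref{kkt} at a feasible pair. Whenever
$u_{ij}>0$, the first equation gives
$\mu_i=(GV)_{ij}+\lambda u_{ij}\|V_j\|/\|U_j\|$. Averaging over $j$ with the
weights $u_{ij}$, which sum to one, gives $\mu_i=\hat\mu_i$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}\label{app:example}

\begin{proof}
The sets $L_j=j+\{1,2,4\}\subset\mathbb{Z}_7$ are the lines of the Fano plane:
each point lies on three lines, and two lines meet in exactly one point. Row $j$
of $P:=\hat P$ is uniform on $L_j$, and $\hat\Xi=I/7$. Thus
$g(X)=\frac1{98}\|X-P\|_F^2$. With $E=\frac17\one\one^T$, we have
\[
 PE=EP=E,\qquad PP^T=P^TP=E+\tfrac29(I-E).
\]
Set $V=P^T$, so that $V^{-1}=E+\frac92(P-E)$. Define
\begin{gather*}
 U(\tau)=\tau I+(1-\tau)E,\qquad X(\tau)=U(\tau)V^T=\tau P+(1-\tau)E,\\
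 r(\tau)=R(U(\tau),V)=\sqrt{7(1+6\tau^2)/3}.
\end{gather*}
The pair $(U(\tau),V)$ is feasible for $0\le\tau\le1$.

\medskip\noindent\emph{Step 1: an optimal product.}
Let $\tau_0=\sqrt2/3$. The gap $\delta(\tau)=r(\tau)-\Omega(X(\tau))$ is
nonnegative on $[\tau_0,1]$. We claim that it vanishes at both ends. The
singular values of $X(\tau_0)$ are $1$ and six copies of $2/9$, so
\[
 \Omega(X(\tau_0))\ge\|X(\tau_0)\|_*=7/3=r(\tau_0).
\]
The matrix $X(1)=P$ has no positive $2\times2$ submatrix. Each term $A_jB_j^T$
of a nonnegative factorization of $P$ thus has at most three nonzero entries,
and $\|A_j\|\|B_j\|\ge\one^TA_jB_j^T\one/\sqrt3$. Summing gives
$\Omega(P)\ge7/\sqrt3=r(1)$, which proves the claim.

The function $\Omega$ is the gauge of a compact convex set, namely the convex
hull of the matrices $\bu\bv^T$ with $\bu,\bv\ge0$ and $\|\bu\|,\|\bv\|\le1$. It
is therefore convex and lower semicontinuous. Consequently, $\delta$ attains its
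maximum over $[\tau_0,1]$ at some $\theta\in(\tau_0,1)$. Put
\[
 U=U(\theta),\qquad \alpha=\|U_j\|=\sqrt{\frac{1+6\theta^2}{7}},\qquad
 \kappa=\frac{2(1-\theta)}{441\,\theta},\qquad \lambda=\sqrt3\,\alpha\kappa .
\]
The convex function $g(X(\tau))+\lambda r(\tau)$ has derivative
$-\frac4{147}(1-\theta)+6\theta\kappa=0$ at $\theta$. Subtracting
$\lambda\delta(\tau)$ shows that $\theta$ minimizes $f_\lambda(X(\tau))$ on
$[\tau_0,1]$. Since $\theta$ is interior, convexity extends this to all $\tau$
with $X(\tau)\ge0$.

Problem \eqref{convex} has a unique minimizer, because $f_\lambda$ is lower
semicontinuous and strictly convex on a compact convex set. The collineations of
the plane permute the rows (lines) and the columns (points), and they preserve
$f_\lambda$. They are transitive on incident line--point pairs and on
nonincident ones. The minimizer is therefore constant on each of these two sets
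of entries, so it has the form $X(\tau)$. Hence it is $X(\theta)=UV^T$.

\medskip\noindent\emph{Step 2: the certificate fails.}
We have $G=-\frac92\theta\kappa(P-E)$, and \eqref{mu} gives
$\hat\mu_i=\kappa(\alpha^2-\frac67\theta^2)=\kappa/7$. Thus
\[
 W=\kappa\bigl(E+\tfrac92\theta(P-E)\bigr),\qquad WV=\kappa U .
\]
Let $\gamma=\kappa(9\theta^2-2)/14$, which is positive since $\theta>\tau_0$.
If $\bv^T\one=1$, then
\[
 \|W\bv\|^2-\lambda^2\|\bv\|^2
 =\kappa^2\Bigl(\tfrac17+\tfrac92\theta^2\bigl(\|\bv\|^2-\tfrac17\bigr)
   -3\alpha^2\|\bv\|^2\Bigr)
 =\kappa\gamma\,(3\|\bv\|^2-1).
\]
Take $\bv=V_j+\varepsilon(\be_i-\be_k)$, with distinct $i,k\in L_j$ and small
$\varepsilon>0$. Then $\bv\ge0$ and $\|\bv\|^2>1/3$. The vector $\bu=W\bv$ is
close to $\kappa U_j$, so it is positive. Now
$h(\bu,\bv)=\|\bu\|(\lambda\|\bv\|-\|W\bv\|)<0$, and \eqref{cert} fails.

\medskip\noindent\emph{Step 3: $(U,V)$ is a local solution.}
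For feasible $(U+A,V+B)$, identity \eqref{identity} gives
\[
 F_\lambda(U+A,V+B)-F_\lambda(U,V)
 =\tfrac1{98}\|AV^T+UB^T+AB^T\|_F^2+\sum_jh(U_j+A_j,V_j+B_j).
\]
At $(U_j,V_j)$ we have $h=0$ and $\nabla_{\bu}h=\kappa U_j-WV_j=0$. The entries
of $\nabla_{\bv}h=3\kappa\alpha^2V_j-W^TU_j$ are $0$ on $L_j$ and $\gamma$
elsewhere. The increment therefore equals
\[
 \gamma\sum_j\sum_{i\notin L_j}b_{ij}+Q(A,B)+O\bigl(\|(A,B)\|_F^3\bigr)
\]
for a quadratic form $Q$. By feasibility, each $b_{ij}$ in this sum is
nonnegative.

Suppose that the increment is negative along a sequence of feasible
perturbations tending to zero. Normalizing and passing to a subsequence, we
obtain a limit $(A,B)\ne0$ with
\begin{equation}\label{critical}
 EB=0,\qquad b_{ij}=0\ \text{ for } i\notin L_j,\qquad Q(A,B)\le0 .
\end{equation}
We show that this is impossible.

Put $C=V^{-1}B=\frac92PB$ and $S=C+C^T$. Then $EC=0$, so $UC=\theta C$ and
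$\|B\|_F^2=\frac29\|C\|_F^2$. Moreover, $c_{jj}=0$, and $c_{kj}=\frac32b_{ij}$
when $L_j\cap L_k=\{i\}$. Apply the inequality
\[
 (x+y)^2+(y+z)^2+(z+x)^2\ge x^2+y^2+z^2
\]
to the entries $b_{ij}$ of the three lines through a point $i$, and sum over
$i$. This gives $\|S\|_F^2\ge\frac92\|B\|_F^2=\|C\|_F^2$.

For a matrix $M$, let $M^\perp$ be obtained by projecting each column $M_j$ onto
the orthogonal complement of $U_j$. Since $U_j^TC_j=\theta c_{jj}=0$, we have
$C^\perp=C$. The $j$-th column of $(US)^\perp$ is $U(S_j-t\be_j)$ for some $t$.
Its norm is at least $\theta\|S_j\|$, because $s_{jj}=0$ and the least singular
value of $U$ is $\theta$. Hence
\begin{equation}\label{US}
 \|(US)^\perp\|_F\ge\theta\|S\|_F\ge\theta\|C\|_F .
\end{equation}

Using $V_j^TB_j=0$ and $WB=\kappa UC$, we can now write out the second-order
terms:
\begin{align*}
 \frac2\kappa\,Q(A,B)
 &=\frac{9\theta}{2(1-\theta)}\|(A+UC^T)V^T\|_F^2+\|A^\perp\|_F^2
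   +3\alpha^2\|B\|_F^2-2\langle A,UC\rangle\\
 &\ge\frac{\theta}{1-\theta}\|A+UC^T\|_F^2+\|(UC-A)^\perp\|_F^2
   +\bigl(\tfrac23\alpha^2-\theta^2\bigr)\|C\|_F^2\\
 &\ge\theta\|(US)^\perp\|_F^2+\bigl(\tfrac23\alpha^2-\theta^2\bigr)\|C\|_F^2\\
 &\ge\bigl(\theta^2(\theta-\tfrac37)+\tfrac2{21}\bigr)\|C\|_F^2 .
\end{align*}
The first inequality holds because the least singular value of $V$ is
$\sqrt2/3$. The second uses $\frac{\theta}{1-\theta}x^2+y^2\ge\theta(x+y)^2$ and
the triangle inequality. The third is \eqref{US}. Since $\theta>\sqrt2/3>3/7$,
condition \eqref{critical} forces $C=0$, and so $B=0$. The second line then
forces $A=0$, a contradiction.
\end{proof}

\begin{thebibliography}{9}

\bibitem{BMP}
F.~Bach, J.~Mairal, and J.~Ponce,
\emph{Convex sparse matrix factorizations}, arXiv:0812.1869, 2008.

\bibitem{BVB}
N.~Boumal, V.~Voroninski, and A.~S.~Bandeira,
\emph{Deterministic guarantees for Burer--Monteiro factorizations of smooth
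semidefinite programs}, arXiv:1804.02008, 2018.

\bibitem{CRPW}
V.~Chandrasekaran, B.~Recht, P.~A.~Parrilo, and A.~S.~Willsky,
\emph{The convex geometry of linear inverse problems},
Found. Comput. Math., 12 (2012), pp.~805--849.

\bibitem{DWWY}
Y.~Duan, M.~Wang, Z.~Wen, and Y.~Yuan,
\emph{Adaptive low-nonnegative-rank approximation for state aggregation of
Markov chains}, arXiv:1810.06032, 2018.

\bibitem{FP}
H.~Fawzi and P.~A.~Parrilo,
\emph{Lower bounds on nonnegative rank via nonnegative nuclear norms},
arXiv:1210.6970, 2012 (revised 2015).

\bibitem{HV}
B.~D.~Haeffele and R.~Vidal,
\emph{Structured low-rank matrix factorization: Global optimality, algorithms,
and applications}, arXiv:1708.07850, 2017.

\bibitem{JM}
P.~Jawanpuria and B.~Mishra,
\emph{A Riemannian approach to low-rank optimal transport},
arXiv:2606.12120, 2026.

\bibitem{JBAS}
M.~Journ\'ee, F.~Bach, P.-A.~Absil, and R.~Sepulchre,
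\emph{Low-rank optimization for semidefinite convex problems},
arXiv:0807.4423, 2008.

\end{thebibliography}

\end{document}
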